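\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\lb}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
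\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Comparing representations by logistic probes:\\
a closed-form bound and the optimal approximation exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The GULP distance compares two learned representations through the predictions of ridge regression, uniformly over all downstream tasks. Its inventors asked for an extension to logistic regression and multi-class classification, and left open the computation of the logistic version.

We answer both questions. A closed-form distance, the Thompson distance between the regularized kernel operators, equals the worst-case logarithmic ratio of regularized risks over all smooth convex tasks. It bounds the difference of the predicted class probabilities with a constant that depends neither on the dimension nor on the regularization parameter $\lb$. GULP gives such a bound only at the price of a factor $1/\lb$, or, for log-concave features, of a sixth root. Both losses are sharp. The logistic distance itself is approximated within a factor $O(1/\lb)$ by a semidefinite program. For every $\delta>0$, approximating it within $\lb^{-1+\delta}$ is NP-hard, even if $1/\lb$ is polynomial in the number of data points.
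\end{abstract}

\noindent{\bf Key words and phrases.} Representation similarity; linear probe; logistic regression; stability; hardness of approximation.

\noindent{\bf AMS Subject Classification Numbers.} 68Q32, 68Q17, 62J12, 90C22.

\section{Introduction}\label{sec.intro}

A trained neural network is often reused through one of its hidden layers. The map $\phi$ from the input to this layer is frozen, and a regularized linear predictor, called a probe, is fitted on top of it, see e.g.\ \citet{AB16}. Whether two such representations can replace each other is usually judged by a measure that needs no labels, such as canonical correlations, centered kernel alignment or the Procrustes distance, see e.g.\ \citet{RGYS17}, \citet{KNLH19}, \citet{DDS21}, and \citet{WKKL21}.

\citet{BLSR22} based such a measure on prediction. Their GULP distance bounds the difference between the two ridge regression probes, uniformly over all regression functions, and it can be evaluated from second moments. \citet{MS25} extended it to kernel ridge regression, and \citet{HLW24} interpreted several other measures in terms of linear regression. Probes used in practice, however, are mostly classifiers. \citet{BLSR22} reported experiments in which GULP fails to predict the behavior of logistic probes. In their conclusion they proposed to find a uniform bound for logistic regression and multi-class classification. They also noted that the logistic version of their distance has no closed form, and left the resulting computational questions open.

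The closest results known to us concern perturbations of a kernel. For support vector machines and more general convex losses, \citet{CMT10}, \citet{CXZ18}, and \citet{KC22} bound the change of the predictor by a norm of the difference of the kernels. These bounds deteriorate, or cease to apply, as the regularization parameter $\lb$ tends to $0$, and they are one-sided. \citet{AKMMVZ17} and \citet{ZMDR19} use a multiplicative comparison of regularized kernel matrices, with guarantees for ridge regression. We know of no approximation guarantee and no hardness result for the logistic distance.

Here we settle both parts of the problem. Let $D_\lb$ be the largest $L^2$ distance, over all distributions of a binary label, between the probabilities predicted by the two logistic probes. Let $\ve_\lb$ be its ridge counterpart. Theorem \ref{thm.closed}, Corollary \ref{cor.logistic}, Theorem \ref{thm.gulp}, and Theorem \ref{thm.sdp} give, for features of norm at most one,
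\begin{equation}\label{eq.intro}
D_\lb\le 2\,\theta_\lb,\qquad
D_\lb\le 3\,\ve_\lb/\lb,\qquad
c\,\lb\,\Gamma_\lb\le D_\lb\le 2\,\Gamma_\lb .
\end{equation}
In these inequalities $\theta_\lb$ is a distance obtained from one eigenvalue problem, $\Gamma_\lb^2$ is the value of a semidefinite program, and $c>0$ is an absolute constant. All three bounds extend to several classes. The factor $1/\lb$ in the second bound is attained. Theorem \ref{thm.hard} shows that it is NP-hard to distinguish
\[
D_\lb\ge 1/12\qquad\text{from}\qquad D_\lb\le\lb^{1-\delta}.
\]
Thus, unless $\mathrm{P}=\mathrm{NP}$, no similarity measure computable in polynomial time improves the power of $\lb$ in the last part of (\ref{eq.intro}).

Section \ref{sec.convex} contains the uniform bounds and Section \ref{sec.comp} the computational results. The examples in Section \ref{sec.ex} show that the comparisons with GULP are sharp. Section \ref{sec.disc} lists what remains open, and the proofs follow in the appendix.

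\section{Results for convex probes}\label{sec.convex}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and the inner product of $L^2(\PP;\R^m)$. Positive constants that depend only on $m$ are denoted by $c_m$ or $C_m$ and may change from line to line.

\begin{assumption}\label{ass.basic}
Let $X$ have distribution $\PP$ on a measurable space $\cX$, and let $\lb\in(0,1]$. For $j\in\{1,2\}$, let $\phi_j:\cX\to\R^{d_j}$ be measurable with $\E|\phi_j(X)|^2\le1$.
\end{assumption}

This assumption is in force throughout. The next one is used only where stated.

\begin{assumption}\label{ass.bounded}
We have $|\phi_j(x)|\le1$ for all $x\in\cX$ and $j\in\{1,2\}$.
\end{assumption}

Define operators on $L^2(\PP)$ by
\[
(A_jg)(x):=\frac1\lb\,\E\bigl[\phi_j(x)^\top\phi_j(X)\,g(X)\bigr],\qquad
B_j:=I+A_j,\qquad S_j:=I-B_j^{-1}.
\]
They act coordinatewise on vector-valued functions, and $0\preceq A_j\preceq\lb^{-1}I$. Ridge regression on $\phi_j$ maps a regression function $\eta$ to the predictor $S_j\eta$. Put
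\[
\ve_\lb:=\sup_{\|\eta\|\le1}\|S_1\eta-S_2\eta\|=\|S_1-S_2\|_\op,
\qquad \ve_\lb^\HS:=\|S_1-S_2\|_\HS .
\]
The trace formula by which \citet{BLSR22} evaluate GULP gives $\ve_\lb^\HS$, which is at least $\ve_\lb$. Our upper bounds use the smaller quantity and our examples control the larger one, so all conclusions hold for both.

\begin{definition}\label{def.task}
A \textbf{smooth convex task} is a measurable function $L:\cX\times\R^m\to[0,\infty)$ with $\E L(X,0)<\infty$ such that every $L(x,\cdot)$ is convex and has a $1$-Lipschitz gradient. Its risk is $\cR(f):=\E L(X,f(X))$. Let $W_j$ be the minimizer and $V_j$ the minimum of
\begin{equation}\label{eq.objective}
F_j(W):=\cR(W\phi_j)+\frac\lb2|W|^2,\qquad W\in\R^{m\times d_j}.
\end{equation}
We call $f_j:=W_j\phi_j$ the \textbf{probe} and $g_j(x):=-\nabla L(x,f_j(x))$ its \textbf{residual}.
\end{definition}

Here $L(x,t)$ is the conditional expected loss of the prediction $t$ at $x$, so a task specifies both the loss and the distribution of the label. We compare the representations by the metric of \citet{T63},
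\[
\theta_\lb:=\min\bigl\{t\ge0:\ e^{-t}B_1\preceq B_2\preceq e^tB_1\bigr\}.
\]
It is a pseudometric on representations, and a symmetric form of the spectral approximation condition of \citet{AKMMVZ17}. Our first theorem identifies it as a worst case over all tasks.

\begin{theorem}\label{thm.closed}
Under Assumption \ref{ass.basic} the following holds.
\begin{enumerate}
\item $\theta_\lb$ is the smallest $t\ge0$ such that $e^{-t}V_1\le V_2\le e^tV_1$ for every smooth convex task.
\item For every smooth convex task,
\[
\|g_1-g_2\|^2\le\ip{g_2-g_1}{f_1-f_2}\le 8\sinh^2(\theta_\lb/2)\,\min\{V_1,V_2\}.
\]
\item Let $\Sigma$ be the second moment matrix of $(\phi_1(X),\phi_2(X))\in\R^{d_1+d_2}$, and let $\Pi_1,\Pi_2$ be the projections onto the two blocks of coordinates. Then $\theta_\lb$ is the maximum of $|\log s|$ over the eigenvalues $s$ of
\[
(\lb I+\Pi_1\Sigma)^{-1}(\lb I+\Pi_2\Sigma).
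\]
\item Let Assumption \ref{ass.bounded} hold, and let $\hat\theta_\lb$ be computed in this way from the empirical second moments of $n$ independent copies of $X$. Then $\E|\hat\theta_\lb-\theta_\lb|\le6\,\lb^{-1/2}n^{-1/4}$.
\end{enumerate}
\end{theorem}

We now turn to classification. For $m=1$ let $\sigma(t):=1/(1+e^{-t})$, and for $m\ge2$ let $\sigma$ be the softmax map on $\R^m$. The number of classes is $\bar m:=\max\{m,2\}$. A label distribution is a measurable function $\eta$ on $\cX$ with values in $[0,1]$ if $m=1$, and in the probability simplex otherwise. It defines the task
\[
L(x,t)=\log(1+e^t)-\eta(x)t
\qquad\text{or}\qquad
L(x,t)=\log\sum_{k=1}^me^{t_k}-\eta(x)^\top t ,
\]
respectively. These tasks are smooth and convex. With $p_j:=\sigma(f_j)$ we have $g_j=\eta-p_j$ and $V_j\le F_j(0)=\log\bar m$.

\begin{definition}
The \textbf{logistic distance} is $D_\lb^{(m)}:=\sup_\eta\|p_1-p_2\|$. We write $D_\lb:=D_\lb^{(1)}$.
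\end{definition}

\begin{corollary}\label{cor.logistic}
For all $m\ge1$ we have $D_\lb^{(m)}\le2\sqrt{\log\bar m}\;\theta_\lb$. If Assumption \ref{ass.bounded} holds, then also $D_\lb^{(m)}\ge c_m\,\lb\,(1-e^{-\theta_\lb})^2$.
\end{corollary}

\begin{remark}
For logistic probes, the middle term in Theorem \ref{thm.closed}(ii) is the expected symmetrized Kullback--Leibler divergence between $p_1(X)$ and $p_2(X)$. Hence $\theta_\lb$ controls this stronger discrepancy as well. By part (iii), it needs the same second moments as GULP and $O((d_1+d_2)^3)$ further operations of standard linear algebra.
\end{remark}

The next result determines how much GULP itself says about logistic probes.

\begin{theorem}\label{thm.gulp}
\begin{enumerate}
\item For all $m\ge1$ we have $D_\lb^{(m)}\le\sqrt{8\log\bar m}\;\ve_\lb/\lb$.
\item Suppose that there is $\kappa\ge1$ such that every nonzero function $f=w^\top\phi_j$, $j\in\{1,2\}$, satisfies
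\begin{equation}\label{eq.smallball}
\PP\bigl(|f|\le t\|f\|\bigr)\le\kappa t\qquad\text{for all }t>0.
\end{equation}
Then $D_\lb\le4\,(\kappa^2\ve_\lb)^{1/6}$.
\end{enumerate}
\end{theorem}

Centered log-concave features satisfy (\ref{eq.smallball}) with $\kappa=2$, because a log-concave density on $\R$ with variance one is bounded by one, see \citet[Lemma 5.5]{LV07}. Proposition \ref{prop.examples} shows that neither the factor $1/\lb$ nor the exponent $1/6$ can be improved.

\section{Results for computing the logistic distance}\label{sec.comp}

In this section $\PP$ is uniform on a set $\cX$ of $n$ points. An \emph{instance} consists of a rational $\lb\in(0,1]$ and rational vectors $\phi_1(x),\phi_2(x)$, $x\in\cX$, that satisfy Assumption \ref{ass.bounded}. An algorithm approximates a quantity $D$ \emph{within a factor $\alpha$} if its output lies in $[D,\alpha D]$.

The operators $A_j$ and $B_j$ are now symmetric $n\times n$ matrices. Put $M:=(A_1-A_2)B_2^{-1}(A_1-A_2)$ and
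\begin{equation}\label{eq.sdp}
\Gamma_\lb^2:=\max\Bigl\{\tfrac1n\tr(MZ):\ Z\succeq0,\ \ Z_{xx}\le1\text{ for all }x\in\cX,\ \ \tfrac1n\tr(A_1Z)\le1\Bigr\}.
\end{equation}

\begin{theorem}\label{thm.sdp}
For every instance and every $m\ge1$,
\[
c_m\,\lb\,\Gamma_\lb\le D_\lb^{(m)}\le2\sqrt{\log\bar m}\;\Gamma_\lb .
\]
In particular, for each fixed $m$, the distance $D_\lb^{(m)}$ can be approximated within a factor $C_m/\lb$ in deterministic polynomial time.
\end{theorem}

The factor depends neither on $n$ nor on the dimensions, and the guarantee holds however small the distance is. Its exponent is optimal.

\begin{theorem}\label{thm.hard}
For every $\delta\in(0,1/2)$ there is a constant $K$ such that the following problems are NP-hard on instances with $\lb\ge n^{-K}$:
\begin{enumerate}
\item to distinguish $D_\lb\ge1/12$ from $D_\lb\le\lb^{1-\delta}$;
\item to approximate $D_\lb$ within a factor $\lb^{-1+\delta}$;
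\item to approximate the logit distance $\sup_\eta\|f_1-f_2\|$, for $m=1$, within a factor $\lb^{-1/2+\delta}$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Since $1/\lb$ is polynomial in $n$, the theorem also applies to algorithms whose running time is polynomial in $1/\lb$. Part (i) rules out approximation with a small constant additive error.
\item The hard instances have $\phi_2=\phi_1/2$. It is therefore already hard to decide whether replacing $\lb$ by $4\lb$ can noticeably change the predictions of one logistic regression. Lemma \ref{lem.normalize} turns them into centered instances with equal second moments.
\item The mechanism is that a logistic probe nearly ignores the points it classifies correctly with a large margin. The labels can thus single out a nearly dependent set of feature vectors, and finding such a set is hard. Related hardness results for extremal minors and for the condition number of weighted least squares are due to \citet{K95} and \citet{T99}. We encode Hamiltonicity by an exact signed length, a device known from group-labeled graphs, see e.g.\ \citet{KKY20}.
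\end{enumerate}
\end{remark}

\section{Examples}\label{sec.ex}

The first example below attains the factor $1/\lb$ of Theorem \ref{thm.gulp}(i). The second shows that evaluating GULP at other ridge parameters does not restore a bound independent of $\lb$. The third attains the exponent of Theorem \ref{thm.gulp}(ii).

\begin{proposition}\label{prop.examples}
There is $c>0$ such that the following holds for all sufficiently small $\lb$. In each case $\PP$ is uniform on $\cX$.
\begin{enumerate}
\item Let $\cX=\{1,\sqrt\lb\}$, $\phi_1(x)=x$, and $\phi_2(x)=x/2$. Then $\ve_\lb^\HS\le8\lb$ and $D_\lb\ge c$.
\item Let $\cX$ and $\phi_1$ be as in (i), $\phi_2(1)=1$, and $\phi_2(\sqrt\lb)=-\sqrt\lb$. Then $\ve_\mu^\HS\le3\sqrt\lb$ for every ridge parameter $\mu>0$, but $D_\lb\ge c$. For one label distribution, the two probes have classification accuracies $1$ and $1/2$.
\item Let $\cX=[-1,1]^2$, $\phi_1(x)=(x_1,x_2/2)$, and $\phi_2(x)=(x_1/2,x_2)$. Then (\ref{eq.smallball}) holds with $\kappa=2$, $\ve_\lb^\HS\le17\lb$, and $D_\lb\ge c\,\lb^{1/6}$.
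\end{enumerate}
\end{proposition}

\citet{BLSR22} center each representation and scale it to have second moment one. This convention removes neither the examples nor the hardness.

\begin{lemma}\label{lem.normalize}
For every pair $\phi_1,\phi_2$ there is a centered pair $\phi_1',\phi_2'$ on $\cX\times\{1,2\}\times\{-1,1\}$, both with second moment $\frac12(\E|\phi_1|^2+\E|\phi_2|^2)$, such that
\[
D_{\lb/2}(\phi_1',\phi_2')=D_\lb(\phi_1,\phi_2)
\qquad\text{and}\qquad
\ve^\HS_{\mu/2}(\phi_1',\phi_2')=\sqrt2\,\ve^\HS_\mu(\phi_1,\phi_2)\quad\text{for all }\mu>0.
\]
\end{lemma}

Multiplying both representations by $a$ has the same effect as dividing $\lb$ by $a^2$. In our examples and hard instances the second moments lie between two positive absolute constants, so the final scaling changes $\lb$ only by a bounded factor. The pair in Proposition \ref{prop.examples}(iii) is already centered and has equal second moments.

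\section{Discussion}\label{sec.disc}

For ridge regression, the worst-case distance between probes and a convenient bound for it are both given by linear algebra. For logistic regression the two questions have different answers. A bound that is uniform in the task, the dimension and $\lb$ still follows from second moments, once the additive comparison of $B_1^{-1}$ and $B_2^{-1}$ made by GULP is replaced by a multiplicative one. The worst-case distance itself can be approximated in polynomial time within $O(1/\lb)$, and within no smaller power of $1/\lb$ unless $\mathrm{P}=\mathrm{NP}$.

Some points remain open. Theorem \ref{thm.hard} and Theorem \ref{thm.gulp}(ii) are proved for two classes only. For the logit distance we give a hardness result but no matching algorithm. The rate in Theorem \ref{thm.closed}(iv) is free of the dimension, but we do not claim that it is optimal. Finally, an intercept is covered only as a penalized constant feature.

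\section{Appendix}

\subsection{Appendix A: Auxiliary results}

For a positive operator $B$ we write $\|g\|_B^2:=\ip{g}{Bg}$. A convex function $\ell\ge0$ on $\R^m$ with $\beta$-Lipschitz gradient satisfies
\begin{align}
\ell(t')&\ge\ell(t)+\nabla\ell(t)^\top(t'-t)+\frac1{2\beta}|\nabla\ell(t')-\nabla\ell(t)|^2,\label{eq.interp}\\
\ell(t)&\ge\frac1{2\beta}|\nabla\ell(t)|^2.\label{eq.self}
\end{align}
For (\ref{eq.interp}) see \citet[Thm.\,2.1.5]{N04}. Inequality (\ref{eq.self}) follows by taking one gradient step from $t$.

By (\ref{eq.self}), $|\nabla L(x,t)|\le\sqrt{2L(x,0)}+|t|$. So $F_j$ is finite and strongly convex, and can be differentiated under the expectation. Its minimizer is characterized by $\lb W_j=\E[g_j\phi_j^\top]$. Together with (\ref{eq.self}) this gives
\begin{equation}\label{eq.rep}
f_j=A_jg_j,\qquad \lb|W_j|^2=\ip{g_j}{A_jg_j},\qquad \|g_j\|_{B_j}^2\le2V_j .
\end{equation}
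For any $g$ we have $A_jg=W\phi_j$, where $W=\lb^{-1}\E[g\phi_j^\top]$ and $\lb|W|^2=\ip{g}{A_jg}$. Under Assumption \ref{ass.bounded} it follows that
\begin{equation}\label{eq.sup}
|(A_jg)(x)|^2\le\lb^{-1}\ip{g}{A_jg},\qquad x\in\cX.
\end{equation}

The first lemma subtracts the two representer formulas and uses the monotonicity of the gradient, as \citet{CXZ18} do for two kernels. We keep the term contributed by smoothness, which produces the operator $B_2$.

\begin{lemma}\label{lem.upper}
For a smooth convex task put $h:=g_2-g_1$. Then
\begin{equation}\label{eq.identity}
(A_1-A_2)g_1=(f_1-f_2)+A_2h
\end{equation}
and $\|h\|^2\le\ip{h}{f_1-f_2}\le\|B_2^{-1/2}(A_1-A_2)g_1\|^2$.
\end{lemma}

\begin{proof}
The identity follows from $f_j=A_jg_j$. Adding (\ref{eq.interp}) to its version with $t$ and $t'$ exchanged gives $\|h\|^2\le\ip{h}{f_1-f_2}$. Let $r:=\|B_2^{-1/2}(A_1-A_2)g_1\|$. By (\ref{eq.identity}),
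\[
\|h\|_{B_2}^2\le\ip{h}{f_1-f_2}+\ip{h}{A_2h}=\ip{h}{(A_1-A_2)g_1}\le r\,\|h\|_{B_2}.
\]
Hence $\|h\|_{B_2}\le r$, and then $\ip{h}{f_1-f_2}\le r^2$.
\end{proof}

The second lemma is a converse. It constructs labels that have a prescribed residual.

\begin{lemma}\label{lem.lower}
Let Assumption \ref{ass.bounded} hold, and let $v:\cX\to[-1,1]$ be measurable with $\ip{v}{A_1v}\le\lb$. Then
\[
D_\lb^{(m)}\ge c_m\sqrt\lb\;\|B_2^{-1/2}(A_1-A_2)v\|.
\]
\end{lemma}

\begin{proof}
Let $U:=\R$ if $m=1$, and $U:=\{t\in\R^m:\sum_kt_k=0\}$ otherwise. Fix a unit vector $a\in U$. For $|t|\le1$, all class probabilities given by $\sigma(t)$ are at least $\rho:=e^{-2}/\bar m$. Define
\[
g_1:=\rho\,v\,a,\qquad f_1:=A_1g_1,\qquad \eta:=\sigma(f_1)+g_1 .
\]
By (\ref{eq.sup}) we have $|f_1|\le1$, so $\eta$ is a label distribution. The matrix $\lb^{-1}\E[g_1\phi_1^\top]$ satisfies the stationarity equation of $F_1$ for this $\eta$. Thus $f_1$ and $g_1$ are indeed the first probe and its residual.

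The second residual $g_2=\eta-p_2$ takes values in $U$, and so does $f_2=A_2g_2$. By (\ref{eq.rep}) and (\ref{eq.sup}), $|f_2|^2\le2\lb^{-1}\log\bar m$. The Jacobian of $\sigma$ is positive definite on $U$ at every point, and uniformly so on the ball of radius $2$. Integration along a segment gives
\[
|\sigma(t')-\sigma(t)|\ge c_m\min\{1,|t'-t|\}\qquad\text{for }t,t'\in U,\ |t|\le1 .
\]
Since $|f_1-f_2|\le C_m\lb^{-1/2}$ and $h=p_1-p_2$, we obtain $|f_1-f_2|\le C_m\lb^{-1/2}|h|$ pointwise. Also $\|B_2^{-1/2}A_2\|_\op\le\lb^{-1/2}$. Now (\ref{eq.identity}) yields
\[
\rho\,\|B_2^{-1/2}(A_1-A_2)v\|\le\|f_1-f_2\|+\lb^{-1/2}\|h\|\le C_m\lb^{-1/2}\|p_1-p_2\|.\qedhere
\]
\end{proof}

The last tool is classical, see \citet{BT90} and, for the resulting uniform bound, \citet{S89}.

\begin{lemma}\label{lem.wls}
Let $\bY$ be a real matrix with $d$ columns, and let $\Omega\succeq0$ be diagonal with $\bY^\top\Omega\bY$ invertible. Suppose that the inverse of every nonsingular $d\times d$ submatrix of $\bY$ has entries of absolute value at most $\chi$. Then so does $(\bY^\top\Omega\bY)^{-1}\bY^\top\Omega$.
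\end{lemma}

\begin{proof}
By Cramer's rule, the $k$th coordinate of $(\bY^\top\Omega\bY)^{-1}\bY^\top\Omega b$ is $\det(\bY^\top\Omega\bY')/\det(\bY^\top\Omega\bY)$, where $\bY'$ is $\bY$ with column $k$ replaced by $b$. The Cauchy--Binet formula gives
\[
(\bY^\top\Omega\bY)^{-1}\bY^\top\Omega b=\sum_{\cI}\pi_\cI\,\bY_\cI^{-1}b_\cI,
\qquad
\pi_\cI:=\frac{\det(\bY_\cI)^2\prod_{i\in\cI}\Omega_{ii}}{\det(\bY^\top\Omega\bY)},
\]
where $\cI$ runs over the sets of $d$ rows with $\bY_\cI$ nonsingular. The weights are nonnegative and sum to one. Take for $b$ the standard basis vectors.
\end{proof}

\subsection{Appendix B: Proofs for Section \ref{sec.convex}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.closed}}]
(i) Let $s:=e^{-\theta_\lb}$. We bound $\cR(f_2)$ from below by $s$ times (\ref{eq.interp}) plus $1-s$ times (\ref{eq.self}):
\[
\cR(f_2)\ge s\Bigl(\cR(f_1)-\ip{g_1}{f_2-f_1}+\tfrac12\|g_2-g_1\|^2\Bigr)+\tfrac{1-s}2\|g_2\|^2 .
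\]
Add $\frac12\ip{g_2}{A_2g_2}$ and use (\ref{eq.rep}). This gives
\begin{align*}
V_2&\ge sV_1+\tfrac s2\|g_1\|_{B_1}^2-s\ip{g_1}{B_2g_2}+\tfrac12\|g_2\|_{B_2}^2\\
&=sV_1+\tfrac s2\ip{g_1}{(B_1-sB_2)g_1}+\tfrac12\|g_2-sg_1\|_{B_2}^2\ \ge\ sV_1 .
\end{align*}
By symmetry $V_1\ge sV_2$. For minimality, take $L(x,t)=\frac12(t-\eta(x))^2$ with $\eta\in L^2(\PP)$. Then $V_j=\frac12\ip{\eta}{B_j^{-1}\eta}$. Any admissible $t$ therefore satisfies $e^{-t}B_1^{-1}\preceq B_2^{-1}\preceq e^tB_1^{-1}$. Inversion reverses the operator order, so $t\ge\theta_\lb$.

(ii) Put $T:=B_2^{-1/2}B_1^{1/2}$ and
\begin{equation}\label{eq.Delta}
\Delta:=B_2^{-1/2}(A_1-A_2)B_1^{-1/2}=T-(T^*)^{-1}.
\end{equation}
Lemma \ref{lem.upper} and (\ref{eq.rep}) give
\begin{equation}\label{eq.Deltabound}
\|h\|^2\le\ip{h}{f_1-f_2}\le\|\Delta\|_\op^2\,\|g_1\|_{B_1}^2\le2V_1\|\Delta\|_\op^2 .
\end{equation}
The spectrum of $(T^*T)^{1/2}$ lies in $[e^{-\theta_\lb/2},e^{\theta_\lb/2}]$. The polar decomposition of $T$ then shows that $\|\Delta\|_\op\le2\sinh(\theta_\lb/2)$. Exchanging the representations replaces $V_1$ by $V_2$.

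(iii) Let $\Phi:\R^{d_1+d_2}\to L^2(\PP)$ map $(w_1,w_2)$ to $w_1^\top\phi_1+w_2^\top\phi_2$. Then $\Phi^*\Phi=\Sigma$ and $\lb A_j=\Phi\Pi_j\Phi^*$. By the polar decomposition of $\Phi$, one isometry carries both operators $\lb B_j$, restricted to the range of $\Phi$, to the matrices
\[
Q_j:=\lb I+\Sigma^{1/2}\Pi_j\Sigma^{1/2},
\]
restricted to the range of $\Sigma$. On the orthogonal complements all four equal $\lb I$. Hence $\theta_\lb$ is the Thompson distance of $Q_1$ and $Q_2$, that is, the maximum of $|\log s|$ over the eigenvalues of $Q_1^{-1}Q_2$. If $\Sigma$ is invertible, then $Q_j=\Sigma^{1/2}(\lb I+\Pi_j\Sigma)\Sigma^{-1/2}$, which proves the claim. The general case follows by continuity, since $\Pi_1\Sigma$ has only nonnegative eigenvalues.

(iv) Define $\hat Q_j$ from the empirical matrix $\hat\Sigma$, and put $r:=(\|\Sigma-\hat\Sigma\|_\op/\lb)^{1/2}$. Then $\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|_\op\le r\sqrt\lb$, see \citet[Thm.\,X.1.1]{B97}. Because $w^\top Q_jw=\lb|w|^2+|\Pi_j\Sigma^{1/2}w|^2$, we get
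\[
(w^\top\hat Q_jw)^{1/2}\le(w^\top Q_jw)^{1/2}+r\sqrt\lb\,|w|\le(1+r)(w^\top Q_jw)^{1/2},
\]
and likewise with $Q_j$ and $\hat Q_j$ exchanged. So their Thompson distance is at most $2r$, and $|\hat\theta_\lb-\theta_\lb|\le4r$ by the triangle inequality. Finally $\E|\Sigma-\hat\Sigma|^2\le4/n$, and Jensen's inequality gives the assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor.logistic}}]
Theorem \ref{thm.closed}(ii) gives $D_\lb^{(m)}\le\sqrt{8\log\bar m}\,\sinh(\theta_\lb/2)$. This implies the upper bound if $\theta_\lb\le1$. Otherwise use $D_\lb^{(m)}\le\sqrt2\le2\sqrt{\log2}$.

For the lower bound let $\theta_\lb>0$ and $\nu:=1-e^{-\theta_\lb}$. The operators $A_j$ have finite rank. After exchanging the representations if necessary, there is thus a function $g$ with $B_2g=e^{-\theta_\lb}B_1g$ and $\|g\|_{B_1}=1$. It satisfies
\[
(A_1-A_2)g=\nu B_1g,\qquad\text{that is,}\qquad \nu g=(1-\nu)A_1g-A_2g .
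\]
Since $\ip{g}{A_jg}\le1$ for both $j$, (\ref{eq.sup}) gives $|\nu g|\le2\lb^{-1/2}$. So $v:=\frac12\nu\sqrt\lb\,g$ is admissible in Lemma \ref{lem.lower}. It remains to note that $\|B_2^{-1/2}(A_1-A_2)g\|=\nu e^{\theta_\lb/2}\ge\nu$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.gulp}}]
(i) The operator in (\ref{eq.Delta}) equals $B_2^{1/2}(S_1-S_2)B_1^{1/2}$. Hence $\|\Delta\|_\op\le(1+\lb^{-1})\ve_\lb\le2\ve_\lb/\lb$. Now apply (\ref{eq.Deltabound}).

(ii) Write $\ve:=\ve_\lb\le1$. By (i) we may assume $\ve>0$. Put $R:=(\kappa/\ve)^{1/3}\ge1$ and $\tau:=\kappa/R=\ve R^2=(\kappa^2\ve)^{1/3}$, and fix $\eta$.

\emph{Step 1: shrinking the first probe.} Let $\tilde f:=sf_1$, where $s\in(0,1]$ is the largest number with $\|\tilde f\|\le R$. We claim that
\begin{equation}\label{eq.shrink}
\cR(\tilde f)\le\cR(f_1)+\tau\qquad\text{and}\qquad\|\sigma(\tilde f)-p_1\|^2\le\tau .
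\end{equation}
Only the case $s<1$ needs proof. Then $\|\tilde f\|=R$, and (\ref{eq.smallball}) gives
\[
\E e^{-|\tilde f|}=\int_0^\infty e^{-t}\,\PP(|\tilde f|\le t)\,dt\le\kappa/R=\tau .
\]
We have $L(x,t)=\log(1+e^{-|t|})+(t_+-\eta(x)t)$. The first summand lies in $[0,e^{-|t|}]$. The second is nonnegative and positively homogeneous, so shrinking does not increase it. This proves the first inequality in (\ref{eq.shrink}). The second follows from $|\sigma(\tilde f)-\sigma(f_1)|\le e^{-|\tilde f|}$.

\emph{Step 2: transfer to the second representation.} Let $u:=sB_1g_1=\tilde f+sg_1$. Then $S_1u=\tilde f$, and $\|u\|\le2R$ because $|g_1|\le1$. Put $\bar f:=S_2u$ and $e:=\bar f-\tilde f$, so that $\|e\|\le2\ve R$. We have $\bar f=A_2\bar g$ with $\bar g:=u-\bar f=sg_1-e$. Therefore $\bar f=\bar W\phi_2$, where
\[
\lb|\bar W|^2=\ip{sg_1-e}{\tilde f+e}\le s^2\lb|W_1|^2+\ip{e}{sg_1-\tilde f}\le\lb|W_1|^2+2R\|e\|.
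\]
The loss is $1$-Lipschitz, so (\ref{eq.shrink}) yields
\[
F_2(\bar W)\le V_1+\tau+\|e\|+R\|e\|\le V_1+5\tau .
\]

\emph{Step 3: conclusion.} Step 2 gives $V_2\le V_1+5\tau$, and by symmetry $V_1\le V_2+5\tau$. Hence $F_2(\bar W)-V_2\le10\tau$. On the other hand, (\ref{eq.interp}) with $\beta=1/4$ and the stationarity of $W_2$ give $F_2(\bar W)-V_2\ge2\|\sigma(\bar f)-p_2\|^2$. Consequently
\[
\|p_1-p_2\|\le\sqrt\tau+\tfrac14\|e\|+\sqrt{5\tau}\le4\sqrt\tau ,
\]
where we used $\ve R\le\sqrt\ve\,R=\sqrt\tau$.
\end{proof}

\subsection{Appendix C: Proofs for Section \ref{sec.comp}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.sdp}}]
For any $\eta$ we have $|g_1|^2\le2\le4\log\bar m$ and, by (\ref{eq.rep}), $\ip{g_1}{A_1g_1}\le2\log\bar m$. Hence the Gram matrix of the vectors $g_1(x)/(2\sqrt{\log\bar m})$ is feasible in (\ref{eq.sdp}). Lemma \ref{lem.upper} gives
\[
\|p_1-p_2\|^2\le\ip{g_1}{Mg_1}\le4\,\Gamma_\lb^2\log\bar m .
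\]

For the lower bound we use truncated Gaussian rounding, in the tradition of \citet{N98} and \citet{AN06}. Write an optimal $Z$ as the Gram matrix of vectors $z_x\in\R^n$, and let $\xi$ be a standard Gaussian vector in $\R^n$. Put $Y(x):=z_x^\top\xi$, and let $Y'(x)$ be $Y(x)$ clipped to the interval with endpoints $\pm|z_x|\lb^{-1/2}$. Then $\E_\xi\ip{Y}{MY}=\Gamma_\lb^2$ and $\E_\xi\ip{Y}{A_1Y}\le1$.

Gaussian integration by parts gives $\E_\xi[Y'(x)\xi]=az_x$, where $a:=\Pr(|\xi_1|\le\lb^{-1/2})\ge2/3$ does not depend on $x$. Thus $Y'(x)-aY(x)$ is uncorrelated with every $Y(x')$. Since $M\succeq0$,
\[
\E_\xi\ip{Y'}{MY'}\ge a^2\Gamma_\lb^2 .
\]
The inequality $(|t|-\lb^{-1/2})_+\le\sqrt\lb\,t^2/4$ gives $\E_\xi\|Y'-Y\|^2\le\lb$. As $A_1\preceq\lb^{-1}I$, the triangle inequality yields $\E_\xi\ip{Y'}{A_1Y'}\le4$. So for some outcome of $\xi$,
\[
\ip{Y'}{MY'}\ge\tfrac15a^2\Gamma_\lb^2\,\bigl(1+\ip{Y'}{A_1Y'}\bigr).
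\]
For this outcome put $v:=\sqrt\lb\,(1+\ip{Y'}{A_1Y'})^{-1/2}\,Y'$. Then $|v|\le1$, $\ip{v}{A_1v}\le\lb$, and $\ip{v}{Mv}\ge\lb\Gamma_\lb^2/16$. Lemma \ref{lem.lower} gives $D_\lb^{(m)}\ge c_m\lb\Gamma_\lb$.

Finally, the feasible set of (\ref{eq.sdp}) is contained in the Frobenius ball of radius $n$ and contains every $Z$ with $0\preceq Z\preceq\lb I$. In particular $\Gamma_\lb^2\ge\lb\tr(M)/n$. The ellipsoid method \citep{GLS88} therefore computes $\Gamma_\lb$ up to a factor $2$ in polynomial time.
\end{proof}

We prove Theorem \ref{thm.hard} by reduction from the directed Hamiltonian cycle problem. It is NP-complete for digraphs with all out-degrees at most two, see \citet{P79}. Let such a graph have $N$ vertices and $n$ arcs. We may assume that it has no loops or repeated arcs, that $N<n\le2N$, and that $N$ exceeds any given constant, since the excluded cases are easy. Fix a vertex $v_0$ and put
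\[
k:=\lceil3/\delta\rceil,\qquad\zeta:=N^{-k},\qquad\lb:=\frac{\zeta^2}{4nN^4}.
\]
Thus $\frac18N^{-2k-5}\le\lb\le N^{-2k-5}$ and $\lb^{-\delta}\ge N^6$.

Let $\cX$ be the set of arcs. An arc $x$ gets the length $\ell_x:=1-N+\zeta$ if it enters $v_0$, and $\ell_x:=1$ otherwise. With standard basis vectors $e_v$ indexed by the vertices, define for an arc $x$ from $u$ to $v$
\[
a_x:=(e_v-e_u,\ \ell_x/N)\in\R^{N+1},\qquad\phi_1(x):=a_x/2,\qquad\phi_2(x):=a_x/4 .
\]
Since $2\le|a_x|^2\le3$, this is an instance, and it has polynomial size. Let $\bX$ be the matrix with rows $a_x^\top$, and let $w(\mu)$ minimize
\begin{equation}\label{eq.G}
G_\mu(w):=\sum_{x\in\cX}\Bigl(\log(1+e^{a_x^\top w})-\eta(x)\,a_x^\top w\Bigr)+\frac\mu2|w|^2 .
\end{equation}
Rescaling (\ref{eq.objective}) shows that $f_j=\bX w(\mu_j)$, where $\mu_1:=4n\lb=\zeta^2/N^4$ and $\mu_2:=4\mu_1$.

\begin{lemma}\label{lem.minors}
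If the graph has no Hamiltonian cycle, then every nonzero minor of $\bX$ has absolute value in $[1/(2N),2]$.
\end{lemma}

\begin{proof}
The first $N$ columns form an incidence matrix, which is totally unimodular. It remains to consider a minor with row set $\cI$ that uses the last column and a set $\cJ$ of vertex columns. Expansion along the last column gives the value $N^{-1}\sum_{x\in\cI}c_x\ell_x$ with cofactors $c_x\in\{-1,0,1\}$. Suppose that $c\ne0$. Then the incidence submatrix on $\cI\times\cJ$ has rank $|\cI|-1$, and $c$ spans its left kernel.

View the support of $c$ as an undirected multigraph. No vertex of $\cJ$ has degree one in it. Hence it contains a simple cycle, or a simple path with both ends outside $\cJ$. Traverse this cycle or path, and record $+1$ for forward arcs and $-1$ for backward arcs. The resulting vector lies in the same left kernel, so it equals $\pm c$. Therefore
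\[
\sum_xc_x\ell_x=s-r(N-\zeta),\qquad s:=\sum_xc_x,\qquad r:=\sum_{x\text{ enters }v_0}c_x .
\]
Here $s$ is an integer with $|s|\le N$. Also $r\in\{-1,0,1\}$, because the traversal arrives at $v_0$ at most once and leaves it at most once. The upper bound follows.

If $r=0$, the sum is an integer. Otherwise we may assume $r=1$ after changing the sign of $c$. The value $s=N$ would require $N$ arcs traversed in their own direction, that is, a Hamiltonian cycle. So $s\le N-1$, and the sum is at most $-1+\zeta\le-1/2$.
\end{proof}

\begin{lemma}\label{lem.no}
If the graph has no Hamiltonian cycle, then for every $\eta$ and every $x\in\cX$,
\[
|p_1(x)-p_2(x)|\le7680\,N^5\lb\log(1/\lb)\qquad\text{and}\qquad|f_j(x)|\le120\,N^2\log(1/\lb).
\]
\end{lemma}

\begin{proof}
Let $\bY$ be $\bX$ stacked on the identity matrix of order $N+1$. Up to sign, every nonzero minor of $\bY$ is $1$ or a minor of $\bX$. By Lemma \ref{lem.minors} and Cramer's rule, Lemma \ref{lem.wls} applies with $\chi=4N$. Hence, for every diagonal $\Omega\succeq0$ and every $\mu>0$, all entries of
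\begin{equation}\label{eq.entries}
(\bX^\top\Omega\bX+\mu I)^{-1}\bX^\top\Omega\qquad\text{and}\qquad\mu\,(\bX^\top\Omega\bX+\mu I)^{-1}
\end{equation}
have absolute value at most $4N$.

\emph{Step 1: the weights are small.} Fix $\mu\in[\mu_1,\mu_2]$ and put $\tau:=\log(1/\lb)\ge1$, $w:=w(\mu)$, $f:=\bX w$, and $g:=\eta-\sigma(f)$. Stationarity means $\mu w=\bX^\top g$. We rewrite this equation as a weighted least squares problem by distinguishing three kinds of arcs.
\begin{itemize}
\item If $|f_x|\le\tau$, put $\Omega_{xx}:=|g_x|$ and $b_x:=f_x+\sign(g_x)$.
\item If $|f_x|>\tau$ and $g_xf_x\le0$, put $\Omega_{xx}:=-g_x/f_x$ and $b_x:=0$.
\item If $|f_x|>\tau$ and $g_xf_x>0$, put $\Omega_{xx}:=0$ and $b_x:=0$.
\end{itemize}
In the first two cases $g_x=\Omega_{xx}(b_x-f_x)$. In the third case $\eta(x)\in[0,1]$ implies $|g_x|\le e^{-\tau}=\lb\le\mu$. Let $w^0$ be the sum of $g_xa_x/\mu$ over the arcs of the third kind. Then
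\[
(\bX^\top\Omega\bX+\mu I)\,w=\bX^\top\Omega b+\mu w^0 .
\]
The vectors $b$ and $w^0$ have $\ell^1$ norms at most $n(\tau+1)$ and $3n$. By the bound on (\ref{eq.entries}), every coordinate of $w$ has absolute value at most $4Nn(\tau+4)\le40N^2\tau$. As $a_x$ has $\ell^1$ norm at most $3$, the bound on $f_j$ follows.

\emph{Step 2: the probabilities move slowly.} Now let $\Omega$ be diagonal with entries $\sigma'(f_x)$. The implicit function theorem gives $(\bX^\top\Omega\bX+\mu I)\,w'(\mu)=-w(\mu)$, and so
\[
\frac{d}{d\mu}\,\sigma(\bX w(\mu))=-\bigl[(\bX^\top\Omega\bX+\mu I)^{-1}\bX^\top\Omega\bigr]^\top w(\mu).
\]
By the bound on (\ref{eq.entries}) and Step 1, each coordinate has absolute value at most $4N(N+1)\cdot40N^2\tau\le320N^4\tau$. Integrate over $[\mu_1,\mu_2]$, which has length $12n\lb\le24N\lb$.
\end{proof}

\begin{lemma}\label{lem.yes}
If the graph has a Hamiltonian cycle and $N$ is large enough, then there is $\eta:\cX\to\{0,1\}$ with $\|p_1-p_2\|\ge1/12$ and $\|f_1-f_2\|\ge N^k$.
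\end{lemma}

\begin{proof}
\emph{Step 1: the labels.} Let $H$ be the arc set of the cycle, and number the vertices $v_0,v_1,\dots,v_{N-1},v_N=v_0$ along it. Define $\bar w\in\R^{N+1}$ by the vertex coordinates
\[
\bar w(v_i):=(1-\zeta/N)\Bigl(\frac{N-1}2-i\Bigr),\qquad0\le i<N,
\]
and the last coordinate $N$. For an arc $x$ from $v_i$ to $v_{i'}$, with $0\le i<N$ and $1\le i'\le N$, we find
\[
a_x^\top\bar w=1-(i'-i)(1-\zeta/N).
\]
This equals $\zeta/N$ on $H$ and has absolute value at least $1-\zeta\ge1/2$ off $H$. Put $\eta(x):=1$ if $a_x^\top\bar w>0$, and $\eta(x):=0$ otherwise.

\emph{Step 2: a candidate solution.} Let $b_j:=\mu_jN|\bar w|^2/\zeta^2$, and let $z_j>0$ solve $\sigma(-z)=b_jz$, that is, $z(1+e^z)=1/b_j$. Since
\[
|\bar w|^2=N^2+(1-\zeta/N)^2\,N(N^2-1)/12,
\]
we have $b_1\to1/12$ and $b_2\to1/3$ as $N\to\infty$. So $1.7<z_1<2$ and $0.8<z_2<0.9$ for large $N$, and $\sigma(z_1)-\sigma(z_2)>0.13$.

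Fix $j$, drop it from $\mu_j,b_j,z_j$, and put $w^c:=(Nz/\zeta)\,\bar w$. Then $a_x^\top w^c=z$ on $H$. Off $H$, the logit $a_x^\top w^c$ agrees with the label and has absolute value at least $Nz/(2\zeta)$.

The $N$ vectors $a_x$, $x\in H$, are linearly independent. Indeed, the only relation among their vertex parts is that they sum to zero, and their last coordinates sum to $\zeta/N\ne0$. They therefore span the orthogonal complement of $(1,\dots,1,0)$, which contains $\bar w$. So we can write
\begin{equation}\label{eq.gamma}
\mu w^c=\sum_{x\in H}\gamma_xa_x .
\end{equation}
Taking the inner product with $\bar w$ shows that the mean of the $\gamma_x$ is $bz=\sigma(-z)$. The vertex coordinates of (\ref{eq.gamma}) show that consecutive coefficients along $H$ differ by at most $\mu(Nz/\zeta)N/2\le4\zeta/N^2$. Hence $|\gamma_x-\sigma(-z)|\le4\zeta/N$ on $H$. Put $\gamma_x:=0$ off $H$ and $q_x:=\eta(x)-\gamma_x$. For large $N$ all $q_x$ lie in $[0,1]$, and $|q_x-\sigma(z)|\le4\zeta/N$ on $H$.

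\emph{Step 3: the candidate is nearly optimal.} Let $\KL$ denote the Kullback--Leibler divergence between Bernoulli distributions. For fixed $q$, the difference $\log(1+e^t)-qt-\KL(q,\sigma(t))$ does not depend on $t$. Inserting this and (\ref{eq.gamma}) into (\ref{eq.G}) gives
\[
G_\mu(w)=\mathrm{const}+\sum_{x\in\cX}\KL\bigl(q_x,\sigma(a_x^\top w)\bigr)+\frac\mu2|w-w^c|^2 .
\]
At $w=w^c$, each divergence is $O(\zeta^2/N^2)$ on $H$ and at most $e^{-Nz/(2\zeta)}$ off $H$. Since $w(\mu)$ minimizes $G_\mu$,
\begin{equation}\label{eq.gap}
\sum_{x\in\cX}\KL\bigl(q_x,p_j(x)\bigr)+\frac\mu2|w(\mu)-w^c|^2=O(\zeta^2/N).
\end{equation}
By Pinsker's inequality, $p_j(x)=\sigma(z_j)+o(1)$ uniformly on $H$. The set $H$ has probability $N/n\ge1/2$. Thus $\|p_1-p_2\|\ge(0.13-o(1))/\sqrt2\ge1/12$ for large $N$.

From (\ref{eq.gap}) we also get $|w(\mu)-w^c|=O(N^{3/2})$. As $n>N$, there is an arc $x\notin H$, and at this arc
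\[
|f_1(x)-f_2(x)|\ge(z_1-z_2)\frac{N}{2\zeta}-O(N^{3/2})\ge0.4\,N^{k+1}-O(N^{3/2}).
\]
Division by $\sqrt n\le\sqrt{2N}$ proves the second assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm.hard}}]
The instance satisfies $\lb\ge n^{-K}$ with $K:=2k+6$ for large $N$. If the graph is Hamiltonian, then $D_\lb\ge1/12$ by Lemma \ref{lem.yes}. Otherwise Lemma \ref{lem.no} gives $D_\lb\le N^6\lb\le\lb^{1-\delta}$ for large $N$. This proves (i).

For (ii), run the construction with $\delta/2$ in place of $\delta$, and enlarge $K$ accordingly. An approximation within $\lb^{-1+\delta}$ is then at most $\lb^{\delta/2}<1/12$ in the non-Hamiltonian case and at least $1/12$ in the Hamiltonian case.

For (iii), the two lemmas show that the logit distance is at least $N^k$ in the Hamiltonian case and less than $N^3$ otherwise. Since $\lb^{-1/2+\delta}\le\sqrt8\,N^{k+5/2-6}\le N^{k-3}$, an approximation within this factor separates the two cases.
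\end{proof}

\subsection{Appendix D: Proofs for Section \ref{sec.ex}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop.examples}}]
(i) The operators $A_1$ and $A_2$ have the same one-dimensional range, and their nonzero eigenvalues exceed $1/(8\lb)$. Hence $\ve_\lb^\HS\le8\lb$. Take $\eta\equiv1$. For the feature $ax$ with $a\in\{1,1/2\}$, (\ref{eq.rep}) shows that the logit $z$ at the point $\sqrt\lb$ satisfies
\[
z=\frac{a^2}2\Bigl(\sigma(-z)+\lb^{-1/2}\sigma(-z/\sqrt\lb)\Bigr).
\]
So $z$ is at least the positive solution $z(a)$ of $z=\frac{a^2}2\sigma(-z)$. The last term therefore tends to $0$ with $\lb$, and $z\to z(a)$. Since $z(1)\ne z(1/2)$, we get $D_\lb\ge c$.

(ii) The operators have the same nonzero eigenvalue, and their ranges are lines at the angle $2\arctan\sqrt\lb$. So $\ve_\mu^\HS\le\sqrt2\sin(2\arctan\sqrt\lb)\le3\sqrt\lb$. Take $\eta\equiv1$. By (i), both logits of the first probe are at least $z(1)>0$. Since $F_2'(0)=-(1-\sqrt\lb)/4<0$, the second probe has a positive weight. Its logit is thus positive at $1$ and negative at $\sqrt\lb$.

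(iii) Both feature vectors are centered and log-concave. Both operators have the eigenfunctions $x_1$ and $x_2$, which span their range, with eigenvalues at least $1/(12\lb)$. Hence $\ve_\lb^\HS\le12\sqrt2\,\lb\le17\lb$. Let $\eta$ be the indicator of $x_1>0$. By symmetry in $x_2$, the probes are $f_j(x)=s_jx_1$. With $a_1=1$ and $a_2=1/2$, (\ref{eq.rep}) reads
\[
\lb s_j=a_j^2\int_0^1t\,\sigma(-s_jt)\,dt .
\]
Thus $s_j\to\infty$ as $\lb\to0$, and a change of variables gives $\lb s_j^3\to a_j^2\int_0^\infty t\sigma(-t)\,dt$. In particular $s_1$ is of order $\lb^{-1/3}$ and $s_2/s_1\to4^{-1/3}$. Therefore
\[
\|p_1-p_2\|^2=\frac1{s_1}\int_0^{s_1}\bigl(\sigma(t)-\sigma(ts_2/s_1)\bigr)^2dt\ge c^2\lb^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem.normalize}}]
Let the two new coordinates $(i,s)$ be uniform and independent of $X$. Let $\iota_1,\iota_2$ be the inclusions of the two factors into $\R^{d_1}\times\R^{d_2}$, and put
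\[
\phi_1'(x,i,s):=s\,\iota_i\phi_i(x),\qquad\phi_2'(x,i,s):=s\,\iota_{3-i}\phi_{3-i}(x).
\]
These maps are centered and have the stated second moments. With the parameter halved, their operators vanish on functions that are even in $s$. On odd functions they act as $A_1\oplus A_2$ and $A_2\oplus A_1$. This gives the formula for $\ve^\HS$.

Let $\eta'$ be a label distribution on the enlarged space. In each representation the two values of $i$ use disjoint coordinates, so the objective splits into two parts. After averaging over $s$, part $i$ is one half of an original objective with parameter $\lb$ and labels
\[
\eta_i(x):=\tfrac12\bigl(\eta'(x,i,1)+1-\eta'(x,i,-1)\bigr).
\]
Since $\sigma(-t)=1-\sigma(t)$, the squared distance between the new probabilities is the mean of the original squared distances for $\eta_1$ and $\eta_2$. Every pair $(\eta_1,\eta_2)$ occurs, and taking the supremum gives the formula for $D$.
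\end{proof}

\begin{thebibliography}{}

\bibitem[Alain and Bengio(2016)]{AB16}
Alain, G. and Bengio, Y. (2016). Understanding intermediate layers using linear classifier probes. arXiv:1610.01644.

\bibitem[Alon and Naor(2006)]{AN06}
Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. {\em SIAM J. Comput.}, {\bf 35}, 787--803.

\bibitem[Avron et~al.(2017)]{AKMMVZ17}
Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. In {\em Proc. ICML}.

\bibitem[Ben-Tal and Teboulle(1990)]{BT90}
Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. {\em Linear Algebra Appl.}, {\bf 139}, 165--170.

\bibitem[Bhatia(1997)]{B97}
Bhatia, R. (1997). {\em Matrix Analysis}. Springer, New York.

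\bibitem[Boix-Adser\`a et~al.(2022)]{BLSR22}
Boix-Adser\`a, E., Lawrence, H., Stepaniants, G., and Rigollet, P. (2022). GULP: a prediction-based metric between representations. In {\em Advances in Neural Information Processing Systems 35}. arXiv:2210.06545.

\bibitem[Christmann et~al.(2018)]{CXZ18}
Christmann, A., Xiang, D., and Zhou, D.-X. (2018). Total stability of kernel methods. {\em Neurocomputing}, {\bf 289}, 101--118.

\bibitem[Cortes et~al.(2010)]{CMT10}
Cortes, C., Mohri, M., and Talwalkar, A. (2010). On the impact of kernel approximation on learning accuracy. In {\em Proc. AISTATS}.

\bibitem[Ding et~al.(2021)]{DDS21}
Ding, F., Denain, J.-S., and Steinhardt, J. (2021). Grounding representation similarity through statistical testing. In {\em Advances in Neural Information Processing Systems 34}.

\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). {\em Geometric Algorithms and Combinatorial Optimization}. Springer, Berlin.

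\bibitem[Harvey et~al.(2024)]{HLW24}
Harvey, S.~E., Lipshutz, D., and Williams, A.~H. (2024). What representational similarity measures imply about decodable information. arXiv preprint.

\bibitem[Kawase et~al.(2020)]{KKY20}
Kawase, Y., Kobayashi, Y., and Yamaguchi, Y. (2020). Finding a path with two labels forbidden in group-labeled graphs. {\em J. Combin. Theory Ser. B}, {\bf 143}, 65--122.

\bibitem[Khachiyan(1995)]{K95}
Khachiyan, L. (1995). On the complexity of approximating extremal determinants in matrices. {\em J. Complexity}, {\bf 11}, 138--153.

\bibitem[K\"ohler and Christmann(2022)]{KC22}
K\"ohler, H. and Christmann, A. (2022). Total stability of SVMs and localized SVMs. {\em J. Mach. Learn. Res.}, {\bf 23}(100), 1--41.

\bibitem[Kornblith et~al.(2019)]{KNLH19}
Kornblith, S., Norouzi, M., Lee, H., and Hinton, G. (2019). Similarity of neural network representations revisited. In {\em Proc. ICML}.

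\bibitem[Lov\'asz and Vempala(2007)]{LV07}
Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\em Random Structures Algorithms}, {\bf 30}, 307--358.

\bibitem[Mukherjee and Sriperumbudur(2025)]{MS25}
Mukherjee, S. and Sriperumbudur, B.~K. (2025). Uniform kernel prober. arXiv preprint.

\bibitem[Nesterov(1998)]{N98}
Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. {\em Optim. Methods Softw.}, {\bf 9}, 141--160.

\bibitem[Nesterov(2004)]{N04}
Nesterov, Y. (2004). {\em Introductory Lectures on Convex Optimization}. Kluwer, Boston.

\bibitem[Plesn\'{\i}k(1979)]{P79}
Plesn\'{\i}k, J. (1979). The NP-completeness of the Hamiltonian cycle problem in planar digraphs with degree bound two. {\em Inform. Process. Lett.}, {\bf 8}, 199--201.

\bibitem[Raghu et~al.(2017)]{RGYS17}
Raghu, M., Gilmer, J., Yosinski, J., and Sohl-Dickstein, J. (2017). SVCCA: singular vector canonical correlation analysis for deep learning dynamics and interpretability. In {\em Advances in Neural Information Processing Systems 30}.

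\bibitem[Stewart(1989)]{S89}
Stewart, G.~W. (1989). On scaled projections and pseudoinverses. {\em Linear Algebra Appl.}, {\bf 112}, 189--193.

\bibitem[Thompson(1963)]{T63}
Thompson, A.~C. (1963). On certain contraction mappings in a partially ordered vector space. {\em Proc. Amer. Math. Soc.}, {\bf 14}, 438--443.

\bibitem[Tun\c{c}el(1999)]{T99}
Tun\c{c}el, L. (1999). Approximating the complexity measure of Vavasis--Ye algorithm is NP-hard. {\em Math. Program.}, {\bf 86}, 219--223.

\bibitem[Williams et~al.(2021)]{WKKL21}
Williams, A.~H., Kunz, E., Kornblith, S., and Linderman, S.~W. (2021). Generalized shape metrics on neural representations. In {\em Advances in Neural Information Processing Systems 34}.

\bibitem[Zhang et~al.(2019)]{ZMDR19}
Zhang, J., May, A., Dao, T., and R\'e, C. (2019). Low-precision random Fourier features for memory-constrained kernel approximation. In {\em Proc. AISTATS}.

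\end{thebibliography}
\end{document}
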